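# A Short Proof of the Generalization Error Bound for Tree-Decomposed SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Guo, Lin and Lu (2010) bounded the generalization error of a decision tree that carries a support vector machine at each leaf. We give a short, self-contained proof of their hard and soft margin theorems. First, a greedy procedure approximates the classifier by a formula that mentions only a few examples. Second, one expectation controls all such formulas at once. The proof needs no covering numbers, shatter coefficients, random splitting of a double sample, or enlargement of the feature space. It also gives a stronger result: $\log^2 n$ becomes $\log n$, the constants are explicit, the size of the tree and the margins may depend on the data, and the classifier need not be modified on the training set.

**Keywords:** binary tree, generalization error bound, margin, sample compression, support vector machine

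## 1. Introduction

Support vector machines (SVMs) are expensive to train on large data sets. The *decision-tree support vector machine* (DTSVM) of Chang et al. (2010) lowers the cost by cutting $\mathbf R^d$ into $L$ regions with a binary tree and training one SVM per region. Their main theoretical result, Theorem 10, says that with probability $1-\delta$ over $n$ training examples, every such classifier has generalization error at most

$$\frac cn\left(\sum_{i=1}^L\frac{\rho^2\beta_i^2+\|\xi_i\|^2}{\gamma_i^2}\log^2 n+L\log(dnL^2)+\log\frac1\delta\right), \tag{1}$$

once it has been *filtered*, that is, corrected on its training errors. Here $\rho$ bounds the feature vectors, and $\beta_i$, $\gamma_i$ and $\xi_i$ are the norm bound, the margin and the slack vector at leaf $i$. Their Theorem 7 is the case without slack.

We know of no later proof of (1) itself, but there are three main approaches to bounds of this order for a single SVM.

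The first, which we call the *covering approach*, is the one Chang et al. take. They extend the classical double-sample argument to trees, quote a covering number bound (Bartlett and Shawe-Taylor, 1998), and remove the slack by passing to a larger inner product space (Shawe-Taylor and Cristianini, 2002). The quoted bound rests on the theory of fat-shattering. Zhang (2002) obtained better covers more simply, from online mistake bounds.

The second is the *randomization approach*. PAC-Bayesian proofs (Langford and Shawe-Taylor, 2002; McAllester, 2003) add Gaussian noise to the weight vector, change the measure, and then remove the noise with tail estimates. Grønlund et al. (2020) and Larsen and Schalburg (2025) use random projection and random rounding. The latter work obtains a tight bound by a considerably longer argument.

The third is the *compression approach* of Littlestone and Warmuth (1986). It gives very short proofs for the output of the perceptron algorithm (Graepel et al., 2005; Moran et al., 2018). However, these results concern one particular classifier, as does the sharp hard margin SVM bound that Hanneke and Kontorovich (2026) prove by an entropy argument. They do not give (1), which covers all classifiers simultaneously.

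In this paper, we make a compression argument apply to all classifiers by letting the compressed description mention points of a second, independent sample. The ingredients have clear precedents. The greedy step in Lemma 4 is a form of the perceptron argument (Novikoff, 1962), and using that argument to approximate an arbitrary linear function on a finite set is the idea of Zhang (2002), the closest earlier work. Describing training and test labels by one short message is the viewpoint of Blum and Langford (2003). Lemma 3 combines the conditioning argument of Littlestone and Warmuth with a double-sample exponential moment of the kind used by Catoni (2007), Steinke and Zakynthinou (2020), Hellström and Durisi (2020) and Grünwald et al. (2021). Our contribution is to arrange these ideas so that the tree, the SVMs and the slack are handled by one elementary calculation. The only outside results we use are the inequalities of Markov and Jensen.

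Section 2 fixes the setting. Section 3 proves the bounds and compares the proof with earlier ones, and Section 4 concludes.

## 2. The DTSVM Classifier

Fix a map $\Phi$ from $\mathbf R^d$ to a real Hilbert space $\mathbf H$, with a Borel measurable kernel $\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle$. Let $\mathcal D$ be a distribution on $\mathbf R^d\times\{-1,1\}$ on whose support $\|\Phi(\mathbf x)\|\le\rho$, and put $\phi=\Phi/\rho$. The training set $X_n$ consists of independent examples $z_j=(\mathbf x_j,y_j)$, $1\le j\le n$, drawn from $\mathcal D$. Throughout, $0<\delta<1$ and logarithms have base 2.

A *tree* is a binary tree whose internal nodes carry tests of the form $\mathbf x[a]<\theta$, where $\mathbf x[a]$ is a coordinate of $\mathbf x$ and $\theta\in\mathbf R$. An input goes left when it passes the test. We number the leaves of a tree $\pi$ from $1$ to $L$ and write $\pi(\mathbf x)$ for the leaf that $\mathbf x$ reaches.

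A *DTSVM classifier* $h$ is given by a tree $\pi$ and vectors $w_1,\dots,w_L\in\mathbf H$:

$$h(\mathbf x)=\operatorname{sign}(\mathbf f^\pi(\mathbf x)),\qquad \mathbf f^\pi(\mathbf x)=\langle w_{\pi(\mathbf x)},\Phi(\mathbf x)\rangle .$$

Either label may serve as $\operatorname{sign}(0)$. The generalization error of $h$ is $\operatorname{err}(h)=\mathcal D\{(\mathbf x,y):h(\mathbf x)\ne y\}$. For a *margin vector* $\gamma=(\gamma_1,\dots,\gamma_L)$ with positive entries, we write

$$K=\sum_{i=1}^L\frac{\rho^2\|w_i\|^2}{\gamma_i^2}.$$

## 3. Generalization Error Bounds

Draw $n$ further independent examples $z_{n+1},\dots,z_{2n}$ from $\mathcal D$, called the *ghost examples*. We write $\mathrm E'$ for expectation over them with $X_n$ held fixed.

We need two notions. Informally, a code describes a set by pointing at a few of the $2n$ examples, and its cost is the length of that description.

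**Definition 1** *A code book is a nonempty countable collection of codes, fixed before the examples are drawn. Each code $e$ has a weight $q_e>0$, a set $J_e\subseteq\{1,\dots,2n\}$ of named indices, and a set $T_e\subseteq\mathbf R^d\times\{-1,1\}$ that is determined, measurably, by the examples $z_j$ with $j\in J_e$. We require $\sum_e q_e\le1$. The cost of $e$ is $\ell_e=|J_e|+\log(1/q_e)$.*

Our codes will be expressions built from kernel terms and tests.

**Definition 2** *Formulas in a variable $\mathbf x$, and their weights, are generated by three rules. Here $e$ and $e'$ are formulas, $1\le j\le 2n$ and $1\le a\le d$.*

- *(a) "$0$" is a formula of weight $1/3$.*
- *(b) "$e\pm\langle\phi(\mathbf x_j),\phi(\mathbf x)\rangle$", with either sign, is a formula of weight $q_e/(12n)$.*
- *(c) "if $\mathbf x[a]<\mathbf x_j[a]$ then $e$ else $e'$" is a formula of weight $q_eq_{e'}/(6dn)$.*

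*A formula $e$ names the indices $j$ that occur in it. Substituting the examples gives a real function $e(\mathbf x)$, and we set $T_e=\{(\mathbf x,y):y\,e(\mathbf x)<1\}$.*

The weight of a formula is the probability of generating it from the top down, when each rule and then its parameters are chosen uniformly at random. Hence the weights sum to at most 1, and the formulas form a code book. One use of rule (a), (b) or (c) contributes at most $\log3$, $\log(24n)$ or $\log(12dn)$, respectively, to the cost.

### 3.1 Hard Margin Bounds

The first lemma says that a set with a cheap code cannot contain many ghost examples and few training examples.

**Lemma 3** *Given a code book, let $N_e$ and $N'_e$ count the indices $j\le n$ and $j>n$, respectively, with $z_j\in T_e$, and let*

$$U=\sup_e\left(\tfrac12N'_e-N_e-\ell_e\right).$$

*Then $\mathrm E'U\le\log(1/\delta)$ with probability at least $1-\delta$ over $X_n$.*

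**Proof** Fix $e$ and condition on the examples it names. This fixes $T=T_e$ and $p=\mathcal D(T)$. In the product

$$2^{N'_e/2-N_e}=\prod_{j=1}^n2^{\mathbf 1_T(z_{n+j})/2-\mathbf 1_T(z_j)},$$

at most $|J_e|$ factors involve a named index, and each of them is at most 2. The other factors are independent, and each has mean

$$\bigl(1+(\sqrt2-1)p\bigr)(1-p/2)\le(1+p/2)(1-p/2)\le1 .$$

Thus $\mathrm E\,2^{N'_e/2-N_e-\ell_e}\le q_e$, and summing over $e$ gives $\mathrm E\,2^U\le1$. By the inequalities of Jensen and Markov, $2^{\mathrm E'U}\le\mathrm E'2^U\le1/\delta$ with probability at least $1-\delta$. ■

The second lemma is deterministic. It says that, on $2n$ given points, a tree of linear functions is close to a cheap formula.

**Lemma 4** *Suppose $\|\phi(\mathbf x_j)\|\le1$ for $1\le j\le2n$. For any tree $\pi$ with $L$ leaves and any $u_1,\dots,u_L\in\mathbf H$, there is a formula $e$ such that*

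$$\bigl|e(\mathbf x_j)-\langle u_{\pi(\mathbf x_j)},\phi(\mathbf x_j)\rangle\bigr|<1\quad\text{for }1\le j\le2n,$$

*and $\ell_e\le\sum_{i=1}^L\|u_i\|^2\log(24n)+L\log(36dn)$.*

**Proof** We build the formula from the leaves upward. At leaf $i$, start with $v=0$. As long as some vector $b\in\{\pm\phi(\mathbf x_j):1\le j\le 2n\}$ satisfies $\langle u_i-v,b\rangle\ge1$, replace $v$ by $v+b$. Since

$$\|u_i-v-b\|^2=\|u_i-v\|^2-2\langle u_i-v,b\rangle+\|b\|^2\le\|u_i-v\|^2-1, \tag{2}$$

this stops after at most $\|u_i\|^2$ steps. At that point $|\langle u_i-v,\phi(\mathbf x_j)\rangle|<1$ for every $j$. Moreover, $\langle v,\phi(\mathbf x)\rangle$ is given by a formula that uses rule (a) once and rule (b) at most $\|u_i\|^2$ times.

Now consider a node with the test $\mathbf x[a]<\theta$. If all $2n$ points pass the test, keep the formula of the left child. Otherwise, raise $\theta$ to the least value $\mathbf x_j[a]\ge\theta$, which changes the outcome for none of the points, and join the formulas of the two children by rule (c).

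In total, rules (a) and (c) are each used at most $L$ times, and rule (b) at most $\sum_i\|u_i\|^2$ times. This gives the bound on the cost. ■

The two lemmas yield the hard margin bound. It takes no extra work to let some training examples violate the margin.

**Theorem 5** *With probability at least $1-\delta$ over $X_n$, every DTSVM classifier $h$, with any number $L$ of leaves, and every margin vector $\gamma$ satisfy*

$$\operatorname{err}(h)\le\frac2n\left(r+4K\log(24n)+L\log(36dn)+\log\frac1\delta\right),$$

*where $r$ is the number of indices $j\le n$ with $y_j\mathbf f^\pi(\mathbf x_j)<\gamma_{\pi(\mathbf x_j)}$.*

**Proof** All examples lie in the support of $\mathcal D$ almost surely, so we assume that they do. Apply Lemma 3 to the code book of formulas, and fix any $X_n$ with $\mathrm E'U\le\log(1/\delta)$. Then fix any $h$ and $\gamma$, and let $G$ be the number of ghost examples that $h$ misclassifies.

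For each outcome of the ghost examples, Lemma 4 with $u_i=2\rho w_i/\gamma_i$ gives a formula $e$ with

$$\left|y_je(\mathbf x_j)-\frac{2y_j\mathbf f^\pi(\mathbf x_j)}{\gamma_{\pi(\mathbf x_j)}}\right|<1\quad\text{for }1\le j\le 2n.$$

A misclassified ghost example has $y_j\mathbf f^\pi(\mathbf x_j)\le0$ and therefore lies in $T_e$, so $G\le N'_e$. A training example in $T_e$ has $y_j\mathbf f^\pi(\mathbf x_j)<\gamma_{\pi(\mathbf x_j)}$, so $N_e\le r$. As $\sum_i\|u_i\|^2=4K$, we obtain

$$\tfrac12G\le U+N_e+\ell_e\le U+r+4K\log(24n)+L\log(36dn).$$

The two ends of this chain do not involve $e$. Apply $\mathrm E'$ to them and use $\mathrm E'G=n\operatorname{err}(h)$. ■

For $n\ge2$, we have $\log(24n)\le6\log n$ and $\log(36dn)\le7\log(dn)$. The case $r=0$ therefore implies Theorem 7 of Chang et al., with $c=48$.

### 3.2 Soft Margin Bounds

For non-separable data, the bound (1) measures margin violations by their size and refers to a corrected classifier.

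**Definition 6** *Given $h$ and $\gamma$, the slack vector $\xi_i$ has one entry $\max(0,\gamma_i-y_j\mathbf f^\pi(\mathbf x_j))$ for each $j\le n$ with $\pi(\mathbf x_j)=i$. We write $\Xi=\sum_i\|\xi_i\|^2/\gamma_i^2$. A filtered version of $h$ is any $h':\mathbf R^d\to\{-1,1\}$ that differs from $h$ only at inputs of misclassified training examples and makes no more training errors than $h$.*

Chang et al. describe filtering informally and do not say how to treat an input that occurs with both labels. Definition 6 includes $h$ itself, the correction of every training error when no labels conflict, and any treatment of conflicts that does not increase the training error.

**Theorem 7** *Each of the following statements holds with probability at least $1-\delta$ over $X_n$, simultaneously for all DTSVM classifiers $h$ and all margin vectors $\gamma$.*

1. *The classifier itself satisfies*
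$$\operatorname{err}(h)\le\frac2n\left(4\Xi+16K\log(24n)+L\log(36dn)+\log\frac1\delta\right).$$

2. *If $n\ge2$, every filtered version $h'$ of $h$ satisfies*
$$\operatorname{err}(h')\le\frac{192}n\left(\sum_{i=1}^L\frac{\rho^2\|w_i\|^2+\|\xi_i\|^2}{\gamma_i^2}\log n+L\log(dn)+\log\frac1\delta\right).$$

**Proof** A training example at leaf $i$ with $y_j\mathbf f^\pi(\mathbf x_j)<\gamma_i/2$ contributes more than $1/4$ to $\Xi$, so there are at most $4\Xi$ such examples in all. Part 1 now follows from Theorem 5 with $\gamma/2$ in place of $\gamma$.

For part 2, we only have to bound the new errors caused by filtering. Each training error of $h$ contributes at least 1 to $\Xi$, so $h$ and $h'$ each make at most $\Xi$ training errors. Let $J=\{j\le n:h(\mathbf x_j)\ne y_j=h'(\mathbf x_j)\}$. The examples on which $h$ is right and $h'$ is wrong form the set

$$T_J=\{(\mathbf x_j,-y_j):j\in J\}.$$

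Regard every subset $J\subseteq\{1,\dots,n\}$ as a code for $T_J$, with weight $n^{-|J|}/3$. These weights sum to $(1+1/n)^n/3<1$. Our particular $J$ has $|J|\le\Xi$ and $N_J\le\Xi$, so on the event of Lemma 3 for this code book,

$$\tfrac n2\,\mathcal D(T_J)=\tfrac12\mathrm E'N'_J\le N_J+\ell_J+\log\frac1\delta\le\Xi\log(4n)+\log\frac3\delta .$$

Using this and part 1, each with $\delta/2$, we get

$$\operatorname{err}(h')\le\operatorname{err}(h)+\mathcal D(T_J)\le\frac2n\left(16K\log(24n)+\Xi\log(64n)+L\log(36dn)+\log\frac{12}{\delta^2}\right).$$

For $n\ge2$, the expression in parentheses is at most $96K\log n+7\Xi\log n+11L\log(dn)+2\log(1/\delta)$. ■

If $\|w_i\|\le\beta_i$ for every $i$, the bound in part 2 is at most (1) with $c=192$. This proves Theorem 10 of Chang et al. in full, for every $n\ge2$.

### 3.3 A Comparison with Earlier Proofs

The shortest earlier route to (1) that we can assemble is the proof of Chang et al. with Zhang's covers in place of the quoted ones. Table 1 compares both with the present proof.

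| Task | Chang et al. (2010) | With Zhang (2002) | This paper |
|---|---|---|---|
| Linear functions | Quoted covering bound, based on fat-shattering | Mistake bound, converted into a cover | Inequality (2) |
| Tree | Shatter coefficient, and a product of covers for each partition | Same | Move each threshold to a data point |
| Probability | Chebyshev's inequality, a random split, a binomial estimate and a union bound | Same | Mean of one product, summed over codes |
| Slack | Lift to a larger inner product space | Same, or a stronger double-sample lemma | Replace $\gamma$ by $\gamma/2$ |

Table 1: The steps in three proofs of the bound (1).

The main saving over both earlier routes is that we average over the ghost examples. The generalization error then enters through the identity $\mathrm E'G=n\operatorname{err}(h)$, so we never have to show that $G$ is close to its mean. The same average tolerates margin violations, which removes the need for a separate soft margin construction.

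The code books also do not depend on $L$, $\beta_i$ or $\gamma_i$. These parameters are fixed in advance in the original theorems, whereas DTSVM training determines them from the data. Theorems 5 and 7 apply directly to the learned values.

## 4. Conclusion

We have derived the hard and soft margin bounds for DTSVM classifiers from two elementary facts: the decrease of a squared distance in (2), and the inequality $(1+p/2)(1-p/2)\le1$. The resulting bounds have explicit constants, hold with or without filtering, and save a factor of $\log n$ in the margin term. For bounds that cover all large margin classifiers, one logarithmic factor is needed already for a single SVM (Grønlund et al., 2020).
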